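# Ultra-Fast Deterministic Nearest Neighbor Search for a Query That Keeps Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(1+\eta)$-approximate nearest neighbor search when the database of $n$ points in $\mathbb{R}^d$ is fixed and the query is edited one coordinate at a time. A random linear sketch [IM98] follows such a query in polylogarithmic time per edit, provided that the edits are independent of the sketch. The recent data structure of [UF26] is correct for all queries at once, but spends $\Omega(d)$ time after every edit. We give a data structure of $\mathrm{poly}(n,d)$ space that has both advantages. It processes an edit, reports an approximate nearest neighbor, and estimates the distance to any given database point, each deterministically and in worst-case time $\mathrm{poly}(\log(nd),1/\eta)$. It is correct for all sequences of edits simultaneously, and it works in $\ell_p$ for every fixed $p\ge1$. In particular, every query with $k$ nonzero coordinates can be answered deterministically in time near-linear in $k$.

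## 1 Introduction

In *approximate nearest neighbor search*, we preprocess a set $X$ of $n$ points in $\mathbb{R}^d$. Given a query $q$, we must find a point of $X$ whose distance from $q$ is within a factor $1+\eta$ of the smallest. With polynomial space, Euclidean queries can be answered in time polynomial in $d$ and $\log n$ [KOR98, IM98]. A dependence on $d$ is expected, since the query has to be read.

Often, however, most of the query has been read already. It may be a frequency vector that receives a stream of insertions and deletions, the iterate of a coordinate descent, or a sparse vector given by its nonzero entries. We call this a *moving query*: one vector $q$ that undergoes updates of the form $q_u\leftarrow a$. The next update will typically depend on the neighbors reported so far, so a guarantee for all queries is especially valuable. Known data structures offer two options in Euclidean space:

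- **[IM98]:** Polylogarithmic time per update, since the query enters only through a linear sketch of dimension $O(\log n/\eta^2)$. Correctness is guaranteed only for queries independent of the sketch, and linear sketches can be broken by adaptive inputs [HW13].
- **[UF26]:** A deterministic query algorithm that, after a successful randomized preprocessing, is correct on all of $\mathbb{R}^d$. Its cost is $d\cdot\mathrm{poly}(\log n,1/\eta)$, even if only one coordinate has changed.

Other search structures for adaptive queries [CN21, AHKO26] also take time at least $d$ per query. Robust streaming algorithms [BEO22, GLW+26a, GLW+26b] do handle adaptive coordinate updates, and they do so in small memory. However, they estimate a norm rather than search a database, and they rely on hidden randomness.

This suggests a question that we have not seen asked: can a polynomial-size data structure follow a moving query in polylogarithmic time per update, and still be correct for all queries?

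### 1.1 Our results

We answer this question affirmatively, with worst-case bounds and no assumption on the aspect ratio.

**Theorem 1.1.** *Fix $p\in[1,\infty)$. There is a randomized algorithm that, given $\eta\in(0,1/2)$ and a set $X\subset\mathbb{R}^d$ of $n$ points, outputs with probability $0.9$ a data structure that answers every sequence of the following deterministic operations correctly:*

- Init$(q)$ *sets the query to $q\in\mathbb{R}^d$.*
- Update$(u,a)$ *sets $q_u\leftarrow a$, for $u\in[d]$ and $a\in\mathbb{R}$.*
- Distance$(x)$*, given the index of $x\in X$, returns $(1\pm\eta)\|q-x\|_p$.*
- Nearest$()$ *returns the index of a point $c\in X$ with $\|q-c\|_p\le(1+\eta)\min_{x\in X}\|q-x\|_p$.*

*For fixed $\eta$, the space is $\mathrm{poly}(n,d)$. The operation* Init *takes time $d\cdot\mathrm{poly}(\log(nd),\eta^{-1})$, and each of the other three takes worst-case time*
$$\mathrm{poly}(\log(nd),\eta^{-1}).$$

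As in [UF26], randomness is confined to the preprocessing. Afterwards, the updates may go on forever and may be chosen by an adversary who sees the entire memory.

For $p=2$, calling Init and then Nearest gives the guarantee of [UF26], which we use as a subroutine. The theorem also replaces the dimension in that guarantee by the sparsity of the query.

**Corollary 1.2.** *With the same preprocessing guarantee and space, every query given as a list of $k\ge1$ coordinate changes to the origin, or to a point of $X$, can be answered deterministically in time $k\cdot\mathrm{poly}(\log(nd),\eta^{-1})$.*

The Euclidean case is our main interest, but general $p$ costs only one short lemma. For comparison, the static data structures for $p>2$ with $\mathrm{poly}(d\log n)$ query time in [BG19, KP26] have approximation factors that grow with $p$. The exponent of the space bound in [KP26] is independent of $p$, whereas ours depends on both $p$ and $\eta$, and we have not optimized it. Under SETH, the exponent of the preprocessing time must depend on $\eta$ even for static queries [Rub18].

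### 1.2 Our techniques

The data structure of [UF26] takes a vote among many low-dimensional linear sketches. Such a vote cannot be kept up to date cheaply. If a majority of $t$ sketches of dimension $m$ preserves the norm of every vector, then $tm\ge d$, and every coordinate affects a majority of the sketches. Recomputing the answer only occasionally also fails, because one update can change the nearest neighbor distance by an arbitrary factor.

**A chain of proxies.** A *$(k,\theta)$-proxy* for $q$ is a database point with at most $k$ coordinates modified, lying within $\ell_\infty$-distance $\theta$ of $q$. We keep a $(k_i,\theta_i)$-proxy for each term of a geometric sequence $k_i=k_0A^i$. The top proxy is a copy of $q$. Once every $A^i$ updates, level $i$ is rebuilt from level $i+1$ in time near-linear in $k_i$, by finding a database point that needs fewer modifications.

This step loses a factor $9$ in $\theta$, which compounds over the levels. But the loss does not depend on $A$, so we can take $A\ge2\cdot9^p$. The lists then shrink faster than the errors grow, and we obtain
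$$\sum_i k_i\theta_i^p=O\Big(\min_{x\in X}\|q-x\|_p^p\Big), \tag{1}$$
up to a negligible additive term. The analysis charges its errors to this sum and to the distance being estimated.

**One range of magnitudes per level.** Fix $c\in X$ and a large constant $M$. Level $i$ accounts for the coordinates of $q-c$ whose magnitude is roughly between $M\theta_{i+1}$ and $M\theta_i$. The proxy at level $i+1$ knows these coordinates up to relative error $1/M$. Level $i$ is out of date by $O(k_i/k_0)$ updates, and each of them affects its share of $\|q-c\|_p^p$ by $O(M^p\theta_i^p)$. By (1), the total damage is small once $k_0\gg M^p$. The levels therefore need not agree on a nearest neighbor, or even on its distance.

**Short digests.** A query operation has no time to read the proxies. Each rebuild therefore also produces a *digest* of polylogarithmic size, which determines the contribution of its level for every $c$ at once. We compute digests with the perceptron algorithm [Nov62], using [UF26] in dimension about $k_i$ to find violated constraints. A distance estimate is then a sum of $O(\log d)$ table entries. To search, we add $O(\log d)$ tabulated low-dimensional vectors and call [UF26] again, now in polylogarithmic dimension.

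**Borrowed ideas.** The rebuilding schedule follows the logarithmic method and its deamortization [BS80, Ove83]. Grouping coordinates by magnitude is standard in streaming [IW05], as is hashing sparse vectors through an expander in sparse recovery [BGI+08]. Near neighbor search serves as a separation oracle for inner product constraints in [CN21]. Repeatedly recentering at a better candidate, and passing from $\ell_p$ to $\ell_2$ around it, comes from [BG19].

## 2 Our Data Structure

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. For a vector $v$ and $t\ge0$, let
$$\#(v,t):=|\{u:|v_u|>t\}|.$$
Constants in $O(\cdot)$ depend only on $p$, and $\widetilde O(\cdot)$ hides factors $\mathrm{poly}(\log(nd),\eta^{-1})$. We assume $n\ge2$ and set $\varepsilon:=\eta/C$ for a sufficiently large $C=C(p)$. Operations on real numbers, including rounding and powers, have unit cost.

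A set is *small* if it has $(nd)^{\mathrm{poly}(1/\eta)}$ elements. All small sets below can be enumerated during preprocessing. A function on a small set can be stored in a table, with entries located in time $\widetilde O(1)$.

The preprocessing builds a small collection of randomized components. Each can be given failure probability $2^{-f}$ at a cost of $\mathrm{poly}(f)$ in time and space. For a suitable $f=\widetilde O(1)$, all of them succeed with probability $0.9$, and we condition on this event throughout.

### 2.1 Summaries of sparse vectors

**Theorem 2.1** ([UF26, Theorem 1.1])**.** *Let $\delta\in(0,1/2)$ and $N\gg m\gg\mathrm{poly}(\log N,\delta^{-1})$. For any $N$ points in $\mathbb{R}^m$, a randomized algorithm builds with probability $0.9$ a data structure that returns a $(1+O(\delta))$-approximate Euclidean nearest neighbor of every query in $\mathbb{R}^m$. Queries are deterministic and take time $m\cdot\mathrm{poly}(\log N,\delta^{-1})$. The space is $\mathrm{poly}(N,m)$ for fixed $\delta$.*

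In the rest of this subsection, $\delta^{-1}=\mathrm{poly}(\eta^{-1})$, and $m,K$ are at most $\widetilde O(d)$.

**Corollary 2.2.** *A small subset $Y$ of the unit ball of $\mathbb{R}^m$ can be preprocessed so that, for every $v$ in the unit ball, we deterministically find in time $\widetilde O(m)$ a point $y\in Y$ that maximizes $\langle v,y\rangle$ up to an additive $\delta$.*

*Proof.* Append the coordinate $\sqrt{1-\|y\|^2}$ to each $y$, and $0$ to $v$. The squared distances become $1+\|v\|^2-2\langle v,y\rangle\le4$, so Theorem 2.1 applies after rescaling $\delta$. Its size conditions are met by adding zero coordinates and distant dummy points. To reduce the failure probability, build independent copies and return the best of their answers. □

We also use the Johnson–Lindenstrauss lemma [JL84] in the following form. For any $N$ vectors and $\zeta\in(0,1)$, a scaled Gaussian matrix $\Pi$ with $O(\zeta^{-2}(f+\log N))$ rows satisfies, with probability $1-2^{-f}$,
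$$|\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle|\le\zeta\|v\|\|v'\| \tag{2}$$
for all $v,v'$ among them, including $v=v'$.

**Lemma 2.3.** *Let $\mathcal U$ be a small set, and let $\mathcal W\subset\mathbb{R}^{\mathcal U}$ be a small set of vectors, called tests. There are a small set $\mathcal D\subset\mathbb{R}^{\mathcal U}$ and a data structure with the following property. Given any $\xi\in\{0,\pm1\}^{\mathcal U}$ with at most $K$ nonzero entries, it deterministically finds in time $\widetilde O(K)$ the index of a vector $\hat\xi\in\mathcal D$ such that*
$$\|\xi-\hat\xi\|\le\sqrt K\qquad\text{and}\qquad|\langle\xi-\hat\xi,w\rangle|\le\delta\sqrt K\,\|w\|\quad\text{for all }w\in\mathcal W.$$

We call $\hat\xi$ a *summary* of $\xi$.

*Proof.* We may assume that the tests are unit vectors and that $\mathcal W=-\mathcal W$. Let $\nu:=1/\lceil100/\delta\rceil$.

*Truncating the tests.* Obtain $w'$ from $w$ by zeroing the entries whose magnitude lies outside $[\nu/\sqrt K,\ 1/(\nu\sqrt K)]$. The entries below this range contribute at most $\nu\sqrt K$ to $\langle\xi,w\rangle$. Those above it contribute at most $\nu\sqrt K\sum_e w_e^2=\nu\sqrt K$. Hence $|\langle\xi,w-w'\rangle|\le2\nu\sqrt K$. Moreover, the supports of $\xi$ and $w'$ together have at most $s:=2K/\nu^2$ elements.

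*Hashing.* Let $\lambda:=\nu^4/4$ and $Q:=4s/\lambda$. Store $D$ independent random functions $\pi_1,\dots,\pi_D:\mathcal U\to[Q]$. For $Z\subseteq\mathcal U$, say that $(l,e)\in[D]\times Z$ *collides* if $\pi_l(e)=\pi_l(e')$ for another $e'\in Z$. We require that every $Z$ with $|Z|\le s$ has at most $\lambda sD$ colliding pairs.

To see that this holds, fix $Z$ and reveal the hash values one at a time. Each repeats an earlier value of the same function with probability at most $\lambda/4$. The number of colliding pairs is at most twice the number of repeats. By the Chernoff bound, $Z$ violates the requirement with probability at most $e^{-\lambda sD/12}$. There are at most $(|\mathcal U|+1)^s$ sets $Z$, so $D=\widetilde O(1)$ suffices.

Define a nonlinear map $E:\mathbb{R}^{\mathcal U}\to\mathbb{R}^{D\times Q}$ as follows. Set $E(v)_{l,b}:=v_e/\sqrt D$ if $e$ is the unique element of the support of $v$ with $\pi_l(e)=b$, and set it to $0$ if there is no unique such element. Then $\|E(v)\|\le\|v\|$.

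Let $Z$ be the union of the supports of $\xi$ and $w'$. A bucket containing exactly one element $e\in Z$ contributes exactly $\xi_ew'_e/D$ to $\langle E(\xi),E(w')\rangle$. Each colliding pair causes an error of at most $2\|w'\|_\infty/D$. Therefore
$$|\langle E(\xi),E(w')\rangle-\langle\xi,w\rangle|\le\frac{2\lambda s}{\nu\sqrt K}+2\nu\sqrt K=3\nu\sqrt K.$$

*Finding a violated test.* Let $\sigma:=\delta\sqrt K/2$. Let $\mathcal D$ consist of the vectors $\sigma(w_1+\dots+w_j)$ of norm at most $2\sqrt K$, where $w_1,\dots,w_j\in\mathcal W$ and $0\le j\le4/\delta^2$. This set is small. Let $\Pi$ satisfy (2) on $\mathcal D\cup\mathcal W$ with $\zeta=\nu$.

For $\hat\xi\in\mathcal D$, the vectors $(E(\xi),-\Pi\hat\xi)$ and $(E(w'),\Pi w)$ have dimension $\widetilde O(K)$ and norms at most $3\sqrt K$ and $2$, respectively. Their inner product is $\langle\xi-\hat\xi,w\rangle\pm5\nu\sqrt K$. Thus Corollary 2.2, with accuracy $\nu$, finds in time $\widetilde O(K)$ a test $w$ that maximizes $\langle\xi-\hat\xi,w\rangle$ up to an additive $16\nu\sqrt K\le\sigma$.

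*The perceptron.* Start with $\hat\xi=0$. Find $w$ as above, and compute $\langle\xi-\hat\xi,w\rangle$ exactly, using the sparsity of $\xi$ and a table for $\langle\hat\xi,w\rangle$. If the value is at most $\sigma$, stop: every test then has value at most $2\sigma=\delta\sqrt K$. Otherwise, add $\sigma w$ to $\hat\xi$ and repeat.

Each step decreases $\|\xi-\hat\xi\|^2$, which is initially at most $K$, by at least $\sigma^2$. So there are at most $4/\delta^2$ steps. Throughout, $\|\xi-\hat\xi\|\le\sqrt K$, and hence $\hat\xi\in\mathcal D$. □

### 2.2 Rounding and linearizing the distance

We first confine each coordinate of the query to a small set. Let $X_u:=\{x_u:x\in X\}$.

**Lemma 2.4.** *For each $u\in[d]$ there is a small set $G_u\supseteq X_u$ with the following property. Given $a\in\mathbb{R}$, we can compute in time $\widetilde O(1)$ numbers $\bar a\in G_u$ and $s_u(a)\ge0$ such that*
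$$|\bar a-b|^p+s_u(a)=(1\pm O(\varepsilon))|a-b|^p\qquad\text{for all }b\in X_u.$$

*Proof.* Let $G_u:=\{v+j\varepsilon^2|v-v'|:\ v,v'\in X_u,\ j\in\mathbb{Z},\ |j|\le\varepsilon^{-3}\}$. Let $v$ be the element of $X_u$ closest to $a$, and let $\ell:=|a-v|$. If some point of $G_u$ is within $\varepsilon\ell$ of $a$, take it as $\bar a$ and set $s_u(a):=0$. This works because $\ell\le|a-b|$ for all $b\in X_u$.

Otherwise, no $v'\in X_u$ satisfies $\varepsilon\ell\le|v-v'|\le\ell/\varepsilon$, since such a $v'$ would supply the missing grid point. Set $\bar a:=v$ and $s_u(a):=\ell^p$. For every $b\in X_u$, one of $|v-b|$ and $\ell$ is at most $\varepsilon$ times the other. Hence $|a-b|^p=(1\pm O(\varepsilon))(|v-b|^p+\ell^p)$. Both cases are handled by binary search. □

We round each coordinate as it arrives and maintain $s:=\sum_u s_u(q_u)$. The rounded query $\bar q$ satisfies
$$\|\bar q-x\|_p^p+s=(1\pm O(\varepsilon))\|q-x\|_p^p\qquad\text{for all }x\in X.$$
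So distance estimates and approximate nearest neighbors transfer from $\bar q$ to $q$. **From now on we assume $q\in G:=G_1\times\dots\times G_d$.**

Let $\Delta$ be the small set of all nonzero differences $|g-g'|$ with $g,g'$ in a common $G_u$, and let $\omega:=\min\Delta$. Distinct points of $G$ are at distance at least $\omega$.

The next lemma is an $\ell_p$ substitute for the identity $(a-b)^2=a^2+b^2-2ab$. Let $\mathcal A:=\{\pm(1+\varepsilon)^j:j\in\mathbb{Z}\}$.

**Lemma 2.5.** *There are a number $1\le\Lambda\le\mathrm{poly}(1/\varepsilon)$ and maps $\varphi,\psi:\mathbb{R}\to\mathbb{R}^{\mathcal A}$ with finitely supported values such that, for all $a,b\in\mathbb{R}$:*

(a) $|a-b|^p=|a|^p+|b|^p+\langle\varphi(a),\psi(b)\rangle\pm O(\varepsilon)(|a|^p+|b|^p)$.

(b) $\|\varphi(a)\|\le\Lambda|a|^{p/2}$ *and* $\|\psi(b)\|\le\Lambda|b|^{p/2}$.

(c) *Away from $0$, the map $\varphi$ is continuous and piecewise linear, with $\|\varphi'(a)\|\le\Lambda|a|^{p/2-1}$. The vector $\varphi(a)$ is supported on indices $\alpha$ with $|a|/2<|\alpha|<2|a|$.*

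*Proof.* Let $\kappa(a,b):=|a-b|^p-|a|^p-|b|^p$. Set $\varphi(0):=0$ and $\varphi(\alpha):=|\alpha|^{p/2}e_\alpha$ for $\alpha\in\mathcal A$, and interpolate linearly between consecutive points of $\mathcal A$. Set
$$\psi(b)_\alpha:=\begin{cases}\kappa(\alpha,b)/|\alpha|^{p/2}&\text{if }\varepsilon|b|\le|\alpha|\le|b|/\varepsilon,\\0&\text{otherwise.}\end{cases}$$
The vector $\psi(b)$ has $O(\varepsilon^{-2})$ nonzero entries, each of magnitude $O(\varepsilon^{-3p/2})|b|^{p/2}$. Also, $\|\varphi(a)\|=O(|a|^{p/2})$ and $\|\varphi'(a)\|=O(|a|^{p/2-1}/\varepsilon)$. This gives (b) and (c).

For $\alpha\in\mathcal A$, the product $\langle\varphi(\alpha),\psi(b)\rangle$ equals $\kappa(\alpha,b)$, unless one of $|\alpha|,|b|$ is less than $\varepsilon$ times the other. In that case the product is $0$, and $|\kappa(\alpha,b)|=O(\varepsilon)(|\alpha|^p+|b|^p)$.

For general $a\ne0$, the product is a convex combination of two such products with $|\alpha-a|\le\varepsilon|a|$. For these $\alpha$ we have $|\kappa(\alpha,b)-\kappa(a,b)|=O(\varepsilon)(|a|^p+|b|^p)$. This proves (a). □

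For $v\in\mathbb{R}^d$, let $\Phi(v):=\bigoplus_u\varphi(v_u)$ and $\Psi(v):=\bigoplus_u\psi(v_u)$. Summing (a) over the coordinates gives, for all $q,x,c$,
$$\|q-x\|_p^p=\|q-c\|_p^p+\|x-c\|_p^p+\langle\Phi(q-c),\Psi(x-c)\rangle\pm O(\varepsilon)\big(\|q-c\|_p^p+\|x-c\|_p^p\big). \tag{3}$$

**Parameters.** We fix
$$A:=\lceil2\cdot9^p\rceil,\quad M:=\lceil16\Lambda^2/\varepsilon\rceil,\quad k_0:=4\lceil M^{p+2}\rceil,\quad\gamma:=M^{-2p-2},\quad\delta:=\frac{\gamma^{p+2}}{80A}.$$
These numbers and their inverses are at most $\mathrm{poly}(1/\eta)$, and $A=O(1)$.

Let $k_i:=k_0A^i$ and $K_i:=2k_{i+1}$. Let $L=O(\log(2d))$ be the least positive integer with $k_L\ge d$, and let $\theta_L:=\omega/(2Mk_L)$. All thresholds will belong to the small set
$$\Theta:=\{9^jt:\ t\in\Delta\cup\{\theta_L\},\ 0\le j\le L\}.$$

### 2.3 Maintaining the proxies

**Definition 2.6.** *A $(k,\theta)$-proxy for $q$ is a point $y\in G$ with $\|q-y\|_\infty\le\theta$, stored as a center $z\in X$ together with a list of at most $k$ coordinate changes.*

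To *advance* a proxy, we apply to $y$ the same updates that are applied to $q$. After $m$ updates, it is a $(k+m,\theta)$-proxy for the new query.

To summarize a proxy, we encode it as a sign vector. Given a step $h>0$, let $a_u$ be $(y_u-z_u)/h$ rounded toward zero. The *code of $y$ at step $h$* is
$$\xi:=\sum_u(e_{u,a_u}-e_{u,0}),\qquad\text{so that}\qquad\langle\xi,w\rangle=\sum_u\big(w(u,a_u)-w(u,0)\big). \tag{4}$$
It has at most $2k$ nonzero entries. For fixed $z$ and $h$, the pairs $(u,j)$ that can arise from points of $G$ form a small set $\mathcal U$. All tests are understood to be restricted to this set.

The next lemma shortens the list of a proxy by a factor $2A$. Its loss in the threshold is independent of $A$. Define
$$\rho_i(q):=\min\{t\ge0:\ \#(q-x,t)\le k_i/2\text{ for some }x\in X\}\in\Delta\cup\{0\}.$$

**Lemma 2.7.** *Let $0\le i<L$ and $\theta\in\Theta$. From a $(K_i,\theta)$-proxy for $q$, we can deterministically compute in time $\widetilde O(k_i)$ a $(k_i,9t)$-proxy for $q$, where $t\in\Delta\cup\{\theta\}$ and*
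$$\theta\le t\le\max\{\theta,\rho_i(q)\}.$$

*Proof.* Write $k,K,\rho$ for $k_i,K_i,\rho_i(q)$, and let $y$ be the given proxy, with center $z$. For a candidate $t\ge\theta$, we describe a trial that either fails or returns a $(k,9t)$-proxy, and that never fails when $t\ge\rho$.

*Counting mismatches.* Let $a$ and $\xi$ be as in (4), at step $t$. Call $x\in X$ *eligible* if $\#(x-z,2t)\le2K$. For eligible $x$, let $b^x_u$ be $(x_u-z_u)/t$ rounded toward zero if $|x_u-z_u|>2t$, and let $b^x_u:=0$ otherwise.

Then $ta_u$ is within $2t$ of $q_u-z_u$, and $tb_u^x$ is within $2t$ of $x_u-z_u$. Consequently,
$$|q_u-x_u|\le t\ \Longrightarrow\ |a_u-b^x_u|\le5\ \Longrightarrow\ |q_u-x_u|\le9t. \tag{5}$$
Let $\mu(x):=\#(a-b^x,5)$, and define the test
$$w_x(u,j):=\mathbb{1}[|j|\le5]-\mathbb{1}[|j-b_u^x|\le5].$$
By (4),
$$\mu(x)=\#(a,5)+\#(b^x,5)+\langle\xi,w_x\rangle.$$
The vector $b^x$ has at most $2K$ nonzero entries, so $\|w_x\|^2\le44K$. The tests depend only on $(i,z,t)$, which ranges over a small set. We can therefore prepare Lemma 2.3 for every such triple.

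*The trial.* Compute a summary $\hat\xi$ of $\xi$. Its error on each test is at most $\delta\sqrt{2K}\sqrt{44K}\le20\delta Ak\le k/4$. Look up the eligible $x$ that minimizes $\#(b^x,5)+\langle\hat\xi,w_x\rangle$. Then $\mu(x)$ exceeds the minimum of $\mu$ by at most $k/2$.

Compute the set $\{u:|a_u-b_u^x|>5\}$ by scanning the supports of $a$ and $b^x$. If it has more than $k$ elements, fail. Otherwise, return the point that agrees with $y$ on this set and with $x$ elsewhere. By (5), this is a $(k,9t)$-proxy with center $x$.

Suppose that $t\ge\rho$, and let $x^*$ satisfy $\#(q-x^*,t)\le k/2$. Since $\#(q-z,t)\le K$, the point $x^*$ is eligible. By (5), $\mu(x^*)\le k/2$. Hence $\mu(x)\le k$, and the trial succeeds.

*Choosing $t$.* Consider the sorted list consisting of $\theta$ and the elements of $\Delta$ above $\theta$. Its last entry is at least $\rho$, so that trial succeeds. Binary search, with $\widetilde O(1)$ trials, finds a successful $t$ that either equals $\theta$ or directly follows a failing entry. In the latter case the failing entry is less than $\rho$. Then $\rho$ is on the list, and $t\le\rho$. □

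We measure time by the number of updates. Let $q^{(\tau)}$ be the query at time $\tau$, with $q^{(\tau)}$ equal to the initial query for $\tau\le0$. For each level $0\le i\le L$ and each multiple $\tau$ of $A^i$, Algorithm 1 produces a *record* $\mathrm{Rec}(i,\tau)$, which contains a $(k_i,\theta_i)$-proxy for $q^{(\tau)}$. The digest on Line 8 is defined in Section 2.4 and takes time $\widetilde O(k_i)$ to compute.

---

**Algorithm 1** Maintaining the records

1. **procedure** Build$(i,\tau)$
2. &emsp;**if** $i=L$ **then** store $q^{(\tau)}$ as a $(k_L,\theta_L)$-proxy with any center, and **return**. ▷ Replay the log on a copy of the previous top record.
3. &emsp;Let $\tau'$ be the largest multiple of $A^{i+1}$ with $\tau'+A^{i+1}\le\tau$.
4. &emsp;Let the *parent* be $\mathrm{Rec}(i+1,\tau')$, and let $\theta_{i+1}$ be its threshold.
5. &emsp;Let $y_i$ be a copy of the parent's proxy, advanced to time $\tau$.
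6. &emsp;Apply Lemma 2.7 to $y_i$, obtaining a $(k_i,\theta_i)$-proxy.
7. &emsp;Store this proxy, $\theta_i$, and a pointer to the parent.
8. &emsp;Store the digest of $(y_i,\theta_{i+1},\theta_i)$.
9. **procedure** Init$(q)$
10. &emsp;Build one record per level, from $L$ down to $0$, and use it for all $\tau\le0$.
11. **procedure** Update$(u,a)$
12. &emsp;Append $(u,a)$ to the log.
13. &emsp;**for** $i=0,\dots,L$ **do** perform an $A^{-i}$ share of the pending call to Build at level $i$. ▷ For $\tau>0$, Build$(i,\tau)$ runs during updates $\tau+1,\dots,\tau+A^i$.

---

The choice of $\tau'$ ensures that the parent is complete before it is needed. Since $\tau-\tau'<2A^{i+1}\le k_{i+1}$, the point $y_i$ is a $(K_i,\theta_{i+1})$-proxy for $q^{(\tau)}$, as Lemma 2.7 requires. By induction from the top, all thresholds lie in $\Theta$.

A call to Build at level $i$ takes worst-case time $\widetilde O(k_i)=\widetilde O(A^i)$. So Update takes worst-case time $\widetilde O(1)$, and Init takes time $\widetilde O(d)$.

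At time $\tau$, the *current chain* consists of $\mathrm{Rec}(0,\tau-1)$ and its ancestors. From now on, $q$ denotes the current query, and $\theta_i$ and $y_i$ refer to the current chain. Let $\tau_i$ be the time of its level-$i$ record, and let $J_i$ be the set of *stale* coordinates, where $q^{(\tau_i)}$ and $q$ differ.

**Lemma 2.8.** *For $0\le i<L$, we have $|J_i|\le4A^i$ and $\theta_i\ge9\theta_{i+1}$. Moreover, for every $c\in X$,*
$$W:=\sum_{i=0}^Lk_i\theta_i^p=O\big(\|q-c\|_p^p+\omega^p\big).$$

*Proof.* We have $\tau-\tau_i\le\sum_{j\le i}2A^j\le4A^i$, which bounds $|J_i|$. The growth of the thresholds is part of Lemma 2.7.

Sort the magnitudes $|q_u-c_u|$ in decreasing order and pad the list with zeros. Let $\sigma_i$ be the entry of rank $k_i/4$. Since $|J_i|\le k_i/4$, we have $\#(q^{(\tau_i)}-c,\sigma_i)\le k_i/2$. Thus $\rho_i(q^{(\tau_i)})\le\sigma_i$, and Lemma 2.7 gives
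$$k_i\theta_i^p\le\frac{9^p}{A}\,k_{i+1}\theta_{i+1}^p+9^pk_i\sigma_i^p.$$
With $k_{-1}:=0$, there are at least $k_i/8$ ranks in $(k_{i-1}/4,\,k_i/4]$, and their entries are all at least $\sigma_i$. Hence $\sum_ik_i\sigma_i^p\le8\|q-c\|_p^p$. Summing over $i<L$ and using $k_L\theta_L^p\le\omega^p$, we obtain
$$W\le\omega^p+W/2+8\cdot9^p\|q-c\|_p^p.\qquad\square$$

A level-$i$ record is never used once it is more than $4A^i$ updates old. We therefore keep only $O(1)$ records per level and the last $O(A^L)$ entries of the log. The memory that changes with the query has size $\widetilde O(d)$.

### 2.4 From proxies to distances

**Bands.** Let $T_i:=M\theta_i$ for $0\le i\le L$, and let $T_{-1}:=\infty$. Let $\chi(t):=\min\{1,\max\{0,2-t\}\}$. For $-1\le i<L$, define
$$\beta_i(a):=\chi(|a|/T_i)-\chi(|a|/T_{i+1}),\qquad I_i:=\{a:\ T_{i+1}/2<|a|<4T_i\}.$$
The function $\beta_i$ takes values in $[0,1]$ and vanishes unless $T_{i+1}<|a|<2T_i$. Wherever it is differentiable, $|\beta_i'(a)|\le2/|a|$. Since $T_i\ge9T_{i+1}$, **every real number lies in at most two of the sets $I_i$.**

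Put $f_i(a):=\beta_i(a)|a|^p$ and $\varphi_i(a):=\beta_i(a)\varphi(a)$. For vectors, put
$$F_i(v):=\sum_uf_i(v_u),\qquad\Phi_i(v):=\bigoplus_u\varphi_i(v_u).$$
By Lemma 2.5(c), $\Phi_i(v)$ is supported on indices $(u,\alpha)$ with $\alpha\in I_i$. Since $2T_L\le\omega$, the $\beta_i(a)$ sum to $1$ whenever $|a|\ge\omega$. Thus, for every $c\in X$,
$$\|q-c\|_p^p=\sum_{i=-1}^{L-1}F_i(q-c),\qquad\Phi(q-c)=\sum_{i=-1}^{L-1}\Phi_i(q-c). \tag{6}$$

**Digests.** Fix $0\le i<L$. Let $z_i$ be the center of $y_i$, and let $S_i$ be the set of coordinates in its list, so that $|S_i|\le K_i$. Let $h_i:=\gamma T_i$. Let $\xi_i$ be the code of $y_i$ at step $h_i$, with integer vector $a$, and put $\hat y_i:=z_i+h_ia$.

For $c\in X$, write $b:=z_i-c$ and $H_{i,c}:=\{u:|b_u|>2\theta_{i+1}+h_i\}$. Define a test $w_{i,c}$ and a linear map $B_{i,c}$ by
$$w_{i,c}(u,j):=\mathbb{1}[u\in H_{i,c}]\cdot\big(f_i(h_ij+b_u)-f_i(h_ij)\big),$$
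$$B_{i,c}\,e_{u,j}:=\varphi_i(h_ij+b_u),\quad\text{placed in block }u.$$
Let $\hat\xi_i$ be a summary of $\xi_i$ with respect to the tests
$$\{w_{i,c}:c\in X\}\ \cup\ \{B_{i,c}^{\top}\Psi(x-c):c,x\in X\}.$$
These tests depend only on $(i,z_i,\theta_{i+1},\theta_i)$, which ranges over a small set, so Lemma 2.3 can be prepared in advance.

The *digest* consists of this tuple, the index of $\hat\xi_i$, and the number $F_i(\hat y_i-z_i)$. It is computed in time $\widetilde O(k_i)$. For each $c\in X$, it determines
$$D_i(c):=F_i(\hat y_i-z_i)+F_i(z_i-c)+\langle\hat\xi_i,w_{i,c}\rangle,\qquad V_i(c):=\Phi_i(z_i-c)+B_{i,c}\hat\xi_i.$$

For $i=-1$, let $\hat y_{-1}$ be the proxy stored in the level-$0$ record, advanced to the present. It is a $(k_0+1,\theta_0)$-proxy for $q$, so it ranges over a small set. Define $D_{-1}(c):=F_{-1}(\hat y_{-1}-c)$ and $V_{-1}(c):=\Phi_{-1}(\hat y_{-1}-c)$.

Each $D_i(c)$ can now be obtained with one table lookup. Each $V_i(c)$ is a function of $c$ and of stored data that range over a small set.

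For the rest of this subsection, fix $c\in X$, and let
$$v:=q-c,\qquad R:=\max\{\|v\|_p,\omega\}.$$
By Lemma 2.8, $W=O(R^p)$. For $i\ge0$, say that $v'$ is *$i$-close* to $v$ if
$$|v'_u-v_u|\le4\theta_{i+1}+4h_i\cdot\mathbb{1}[u\in S_i]\qquad\text{for all }u\notin J_i.$$
For $i=-1$, we require $\|v'-v\|_\infty\le4\theta_0$. In particular, $\hat y_i-c$ is $i$-close to $v$ for every $i$. The next lemma bounds the errors due to proxies, rounding, and staleness together.

**Lemma 2.9.** *If $v^{(i)}$ is $i$-close to $v$ for every $-1\le i<L$, then*
$$\sum_i|F_i(v^{(i)})-F_i(v)|=O(\varepsilon)R^p,\qquad\sum_i\|\Phi_i(v^{(i)})-\Phi_i(v)\|^2=O(\varepsilon^2/\Lambda^2)R^p.$$

*Proof.* Let $(g_i,m)$ be either $(f_i,1)$ or $(\varphi_i,2)$, and let $s:=p/m\ge1/2$. The function $g_i$ is locally Lipschitz, with $\|g_i(a)\|=O(\Lambda)|a|^s$ and $\|g_i'(a)\|=O(\Lambda)|a|^{s-1}$ almost everywhere. We consider three ways to move its argument $a$.

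1. *A move of length at most $4\theta_{i+1}=4T_{i+1}/M$.* If $a\notin I_i$, then $g_i$ vanishes along the move. Otherwise, the length is at most $8|a|/M\le|a|/2$, and $g_i$ changes by $O(\Lambda/M)|a|^s$.
2. *A move of length at most $4h_i$, for $i\ge0$.* On the support of $g_i$, the derivative at $t$ has norm $O(\Lambda)T_i^{s-1/2}|t|^{-1/2}$. Integrating, $g_i$ changes by $O(\Lambda)T_i^{s-1/2}\sqrt{h_i}=O(\Lambda\sqrt\gamma)T_i^s$.
3. *An arbitrary move, for $i\ge0$.* Here $g_i$ changes by $O(\Lambda)T_i^s$.

Therefore
$$\|g_i(v_u^{(i)})-g_i(v_u)\|^m\le O(\Lambda^m)\Big(M^{-m}|v_u|^p\,\mathbb{1}[v_u\in I_i]+\gamma^{m/2}T_i^p\,\mathbb{1}[u\in S_i]+T_i^p\,\mathbb{1}[u\in J_i]\Big),$$
where the last two terms are absent for $i=-1$.

Sum over $u$ and $i$, using the bounded overlap of the $I_i$, together with $|S_i|=O(k_i)$ and $|J_i|\le4k_i/k_0$. The total is at most
$$O(\Lambda^m)\big(M^{-m}R^p+\gamma^{m/2}M^pW+M^pW/k_0\big)=O\big((\Lambda/M)^m\big)R^p.$$
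Finally, $\Lambda/M\le\varepsilon/\Lambda$. □

**Lemma 2.10.** $\sum_iD_i(c)=\|q-c\|_p^p\pm O(\varepsilon)R^p$.

*Proof.* Fix $i\ge0$, and write $H:=H_{i,c}$ and $b:=z_i-c$. Let $v^{(i)}$ agree with $\hat y_i-z_i$ on $S_i\setminus H$ and with $\hat y_i-c$ elsewhere. By the definition of $H$, it is $i$-close to $v$. Expanding with (4) and using $f_i(0)=0$ gives
$$D_i(c)=F_i(v^{(i)})+\sum_{u\in S_i\setminus H}f_i(b_u)+\langle\hat\xi_i-\xi_i,w_{i,c}\rangle. \tag{7}$$
Set $v^{(-1)}:=\hat y_{-1}-c$. By Lemma 2.9 and (6), the numbers $F_i(v^{(i)})$ sum to $\|v\|_p^p\pm O(\varepsilon)R^p$. It remains to bound the other two terms of (7).

*The second term.* Suppose that $u\notin H$ and $f_i(b_u)\ne0$. Then $16\theta_{i+1}\le|b_u|\le2\theta_{i+1}+h_i$, which forces $|b_u|\le2h_i$. So these terms sum, over all $i$, to at most
$$\sum_iK_i(2h_i)^p=O(\gamma M^p)W=O(\varepsilon)R^p.$$

*The third term.* If $u\in H\setminus(S_i\cup J_i)$, then $|v_u|\ge|b_u|-\theta_{i+1}>h_i$. Hence $|H|=O(k_i)+\#(v,h_i)$. For each $u\in H$, the test $w_{i,c}$ has $O(1/\gamma)$ nonzero entries, each of magnitude $O(T_i^p)$. By Lemma 2.3, the third term has magnitude at most
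$$\delta\sqrt{2K_i}\,\|w_{i,c}\|=O(\delta\gamma^{-1/2})\,T_i^p\big(k_i+\#(v,h_i)\big).$$
Since $h_i\ge9h_{i+1}$,
$$\sum_iT_i^p\,\#(v,h_i)=\gamma^{-p}\sum_u\ \sum_{i:\,h_i<|v_u|}h_i^p\le2\gamma^{-p}\|v\|_p^p.$$
The third terms therefore sum to $O(\delta\gamma^{-1/2})(M^p+\gamma^{-p})R^p=O(\varepsilon)R^p$. □

Recall that $\|q-c\|_p$ is either $0$ or at least $\omega$. Let $\mathrm{Est}(c):=\sum_iD_i(c)$ if this sum is at least $\omega^p/2$, and let $\mathrm{Est}(c):=0$ otherwise. In both cases,
$$\mathrm{Est}(c)=(1\pm O(\varepsilon))\|q-c\|_p^p. \tag{8}$$
This implements Distance in time $\widetilde O(1)$.

For the search, we need the corresponding statement about the vectors $V_i(c)$. Let $\Gamma:=\Lambda M^{p/2}\gamma^{-1/2}$. Our parameters satisfy $\delta\Gamma\Lambda\le\varepsilon$.

**Lemma 2.11.** *Let $V:=\sum_iV_i(c)$. Then $\|V\|^2\le2\sum_i\|V_i(c)\|^2=O(\Gamma^2)R^p$. Moreover, for every $x\in X$,*
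$$|\langle V-\Phi(q-c),\Psi(x-c)\rangle|=O(\varepsilon)\,R^{p/2}\|x-c\|_p^{p/2}.$$

*Proof.* Write $B_i:=B_{i,c}$. By (4), $\Phi_i(\hat y_i-c)=\Phi_i(z_i-c)+B_i\xi_i$. Thus
$$V_i(c)=\Phi_i(v)+P_i+B_i(\hat\xi_i-\xi_i),\qquad P_i:=\Phi_i(\hat y_i-c)-\Phi_i(v), \tag{9}$$
where the term involving $B_i$ is absent for $i=-1$.

We have $\sum_i\|\Phi_i(v)\|^2\le\Lambda^2R^p$. Lemma 2.9 gives $\sum_i\|P_i\|^2=O(\varepsilon^2/\Lambda^2)R^p$. The map $B_i$ is block diagonal, and each block has $O(1/\gamma)$ nonzero columns of norm $O(\Lambda T_i^{p/2})$. Hence
$$\sum_{i\ge0}K_i\|B_i\|^2=O(\Lambda^2M^p/\gamma)\,W=O(\Gamma^2)R^p.$$
Together with $\|\hat\xi_i-\xi_i\|^2\le2K_i$, these bounds give $\sum_i\|V_i(c)\|^2=O(\Gamma^2)R^p$. Every term of (9) is supported on indices $(u,\alpha)$ with $\alpha\in I_i$, so bounded overlap gives the claim about $\|V\|$.

Let $\Psi^{(i)}$ be the restriction of $\Psi(x-c)$ to these indices. Then $\sum_i\|\Psi^{(i)}\|^2\le2\Lambda^2\|x-c\|_p^p$. The vector $B_i^\top\Psi(x-c)=B_i^\top\Psi^{(i)}$ is one of the tests, so
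$$|\langle V_i(c)-\Phi_i(v),\Psi(x-c)\rangle|\le\big(\|P_i\|+\delta\sqrt{2K_i}\,\|B_i\|\big)\|\Psi^{(i)}\|.$$
By (6) and the Cauchy–Schwarz inequality, the total error is $O(\varepsilon+\delta\Gamma\Lambda)R^{p/2}\|x-c\|_p^{p/2}$. □

### 2.5 Efficient search step

We cannot tabulate the nearest neighbor as a function of all the digests, since the table could have size $(nd)^{\Omega(\log d)}$. Instead, we use the fact that their contributions add up as vectors.

Let $\Pi$ satisfy (2), with $\zeta:=\varepsilon/((L+1)\Gamma\Lambda)$, on the small set of all possible vectors $V_i(c)$ and $\Psi(x-c)$. It has $\widetilde O(1)$ rows. We tabulate all the vectors $\Pi V_i(c)$.

Define the small set of radii $\mathcal R:=\{2^jt:\ t\in\Delta,\ 0\le j\le\lceil\log_2d\rceil+2\}$. For each $c\in X$ and $U\in\mathcal R$, consider the vectors
$$Y_{c,U}(x):=\Big(\frac{\|x-c\|_p^p}{U^p},\ \frac{\Pi\Psi(x-c)}{U^{p/2}}\Big),\qquad x\in X,\quad\|x-c\|_p\le2U.$$
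They have norm $O(\Lambda)$. We preprocess them by Corollary 2.2, rescaled so that queries of norm $O(\Gamma)$ are answered with additive error $\varepsilon$.

---

**Algorithm 2** Nearest

1. Look up an exact nearest neighbor $c\in X$ of $\hat y_{-1}$.
2. **repeat** $O(\log(d/\varepsilon))$ times:
3. &emsp;**if** $\mathrm{Est}(c)=0$ **then return** $c$.
4. &emsp;Let $U$ be the least element of $\mathcal R$ with $U\ge2\,\mathrm{Est}(c)^{1/p}$.
5. &emsp;Compute $\Pi V=\sum_i\Pi V_i(c)$ from the tables.
6. &emsp;Find $x$ maximizing $\langle-(1,\Pi V/U^{p/2}),\ Y_{c,U}(x)\rangle$ up to an additive $\varepsilon$.
7. &emsp;Set $c\leftarrow x$.
8. **return** $c$.

---

**Lemma 2.12.** *Let $r:=\min_{x\in X}\|q-x\|_p$. Algorithm 2 runs in time $\widetilde O(1)$ and returns a point at distance at most $(1+O(\varepsilon))r$ from $q$.*

*Proof.* Each iteration makes $\widetilde O(1)$ lookups and one search in dimension $\widetilde O(1)$, which gives the running time. If Line 3 returns, then $c=q$ by (8).

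*One iteration.* Suppose that $c\ne q$, so that $R=\|q-c\|_p$. The number $t:=\|q-c\|_\infty$ lies in $\Delta$ and satisfies $t\le R\le dt$. By (8), $2\,\mathrm{Est}(c)^{1/p}\in[R,3R]$. Hence $U$ exists, and $R\le U\le6R$. A nearest neighbor of $q$ is within $2R\le2U$ of $c$, so it is among the points searched on Line 6.

By Lemma 2.11, $\sum_i\|V_i(c)\|=O(\sqrt{L+1}\,\Gamma)R^{p/2}$. Applying (2) term by term gives
$$\|\Pi V\|^2\le\|V\|^2+\zeta\Big(\sum_i\|V_i(c)\|\Big)^2=O(\Gamma^2)R^p.$$
So the query on Line 6 has norm $O(\Gamma)$, as required. In the same way, for every $x$ with $\|x-c\|_p\le2U$,
$$\langle\Pi V,\Pi\Psi(x-c)\rangle=\langle V,\Psi(x-c)\rangle\pm O(\varepsilon)R^p.$$
Combining this with Lemma 2.11 and (3), we obtain
$$U^p\big\langle(1,\Pi V/U^{p/2}),\ Y_{c,U}(x)\big\rangle=\|q-x\|_p^p-R^p\pm O(\varepsilon)R^p.$$
The point $x$ found on Line 6 therefore satisfies
$$\|q-x\|_p^p\le r^p+O(\varepsilon)\|q-c\|_p^p. \tag{10}$$

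*Convergence.* Since $\|q-\hat y_{-1}\|_p\le d\theta_0$, the initial candidate is within $r+2d\theta_0$ of $q$. By Lemma 2.8, this is $O(d)\max\{r,\omega\}$. The factor $O(\varepsilon)$ in (10) is at most $1/2$, so after $O(\log(d/\varepsilon))$ iterations,
$$\|q-c\|_p^p\le(1+O(\varepsilon))r^p+\varepsilon\max\{r,\omega\}^p.$$
If $r>0$, then $r\ge\omega$ and we are done. If $r=0$, then $\|q-c\|_p<\omega$, which means that $c=q$. □

We can now assemble the main results.

*Proof of Theorem 1.1.* The randomized components are the structures of Corollary 2.2, the hash functions of Lemma 2.3, and the Johnson–Lindenstrauss matrices. Their success conditions do not refer to any particular query or update sequence, and they hold together with probability $0.9$. On this event, every argument above is deterministic and applies to every sequence of operations.

Section 2.3 bounds the time of Init and Update. Equation (8) and Lemma 2.12 give Distance and Nearest for queries in $G$. Lemma 2.4 extends them to $\mathbb{R}^d$, with total error $O(\varepsilon)\le\eta$.

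The data structure consists of a small collection of tables and instances of Theorem 2.1, each built on a small set. Its space is therefore $\mathrm{poly}(n,d)$ for fixed $\eta$. The preprocessing takes polynomial time plus polynomially many calls to the construction of Theorem 2.1. □

*Proof of Corollary 1.2.* During preprocessing, store the state produced by Init$(x)$ for each $x\in X\cup\{0\}$. Given a query, apply its $k$ changes to the appropriate state, recording every memory write. Call Nearest, and then undo the writes. The total time is $\widetilde O(k)$. □
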